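# COMPARISON OF ARBITRARY REGRESSION DESIGNS BY SMOOTHING SPLINE OPERATORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider regression with independent Gaussian errors of known variance on a bounded Lipschitz domain $\Omega\subset\mathbb R^d$. The unknown function lies in the unit ball of the Sobolev seminorm of integer order $m>d/2$. A design is any finite measure, so knot sets and white noise models are both included. We determine the Le Cam deficiency of any design relative to any other, up to absolute constant factors. The formula counts eigenvalues of the perturbation operator that Cox introduced to compare discrete and continuous smoothing splines. It holds for any two Gaussian linear models under a quadratic constraint, and shows that linear randomizations are optimal up to an absolute factor. For regression, the eigenvalue counts may be replaced by counts of disjointly supported functions, with constants depending only on $\Omega$ and $m$.

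If one design has a density bounded above and away from zero, the deficiency has the order of a weighted quantile of local quadrature errors, truncated at one. If also $m\ge d$, then $n$ knots with discrepancy $o(n^{-3d/(4m+2d)})$ are asymptotically equivalent to white noise, and $o$ cannot be replaced by $O$.

AMS Subject Classifications: Primary 62B15, Secondary 62G08, 62K05, 41A15.

Key Words: Smoothing spline, comparison of experiments, deficiency, asymptotic equivalence, eigenvalue counting.

## SIGNIFICANCE AND EXPLANATION

Smoothing splines are commonly analyzed by replacing the observation points with a continuous distribution, and an operator measures the effect of this replacement on the spline. It is shown here that, for Gaussian errors and a bound on the roughness of the unknown function, the same operator measures the effect on all statistical procedures. Its eigenvalues tell, within a fixed factor, the most that can be lost by observing at one set of points instead of another. No regularity of either set is needed.

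## 1. Introduction.

Let $\Omega$ be a domain in $\mathbb R^d$, and suppose that an unknown function $g$ is observed at knots $t_k\in\bar\Omega$ through

$$z_k=g(t_k)+\varepsilon_k,\qquad 1\le k\le n. \tag{1.1}$$

Cox [7] obtained convergence rates for smoothing splines by replacing the distribution $F_n$ of the knots with a limit $F$. He expanded the resulting error in powers of an operator $R_{n\lambda}$, where $\lambda$ is the smoothing parameter, and controlled this operator by the discrepancy $d_n=\sup_t|F_n(t)-F(t)|$. This gives a sufficient condition for one estimator to behave alike under two designs.

We ask how much can be lost in *any* decision problem when *any* design is replaced by another. The answer is contained in the spectrum of the same operator.

For $u,v\in W_2^m(\Omega)$ and a measure $\mu$, write

$$(u,v)_m=\sum_{|\alpha|=m}\int_\Omega D^\alpha u\,D^\alpha v,\qquad |u|_m^2=(u,u)_m,\qquad \|u\|_\mu^2=\int u^2\,d\mu .$$

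Let $\Pi_m$ denote the polynomials of degree less than $m$.

**Assumption 1.** $\Omega$ is a bounded connected Lipschitz domain, normalized so that $\bar\Omega\subset(0,1)^d$, and $m>d/2$ is an integer. The function $g$ lies in $\Theta=\{g\in W_2^m(\Omega):|g|_m\le1\}$.

**Assumption 2.** The errors are independent $N(0,\sigma^2)$, with $\sigma$ known.

**Definition 1.1.** A *design* is a finite nonnegative Borel measure $\mu$ on $\bar\Omega$. Under $\mu$ one observes the Gaussian process indexed by $v\in L_2(\mu)$ with mean $\int gv\,d\mu$ and covariance $\int vv'\,d\mu$. Call its law $P_g^\mu$. The *deficiency* of $\mu$ relative to $\nu$ is

$$\delta(\mu,\nu)=\inf_K\sup_{g\in\Theta}\|KP_g^\mu-P_g^\nu\|_{TV},$$

where $K$ ranges over Markov kernels and $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. The *Le Cam distance* is $\Delta(\mu,\nu)=\max\{\delta(\mu,\nu),\delta(\nu,\mu)\}$.

Put $N=n/\sigma^2$. Model (1.1) is equivalent to the design $NF_n$, and the white noise model is the design $NF$. A ball of radius $\rho$ is handled by multiplying both designs by $\rho^2$. For losses in $[0,1]$, every risk attainable under $\nu$ can be matched under $\mu$ to within $\delta(\mu,\nu)$, and no smaller number has this property [16].

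**Definition 1.2.** For $\kappa>0$ and $k=0,1,2,\dots$, consider the inequality

$$\|u\|_\nu^2>(1+2^{-k})\|u\|_\mu^2+2^k\kappa|u|_m^2,\qquad u\in W_2^m(\Omega). \tag{1.2}$$

Let $I_k(\kappa)$ be the largest dimension of a subspace whose nonzero elements all satisfy (1.2). Let $M_k(\kappa)$ be the largest number of functions with pairwise disjoint supports that satisfy (1.2). Put

$$\kappa_I=\inf\Big\{\kappa>0:\ \sum_{k\ge0}4^{-k}I_k(\kappa)\le\kappa\Big\}, \tag{1.3}$$

and define $\kappa_M$ in the same way from $M_k$.

The main result, Theorem 5.1, is that under Assumption 1 any two designs satisfy

$$c_0\min(1,\kappa_I)^{1/2}\le\delta(\mu,\nu)\le1.2\,\min(1,\kappa_I)^{1/2},\qquad \kappa_M\le\kappa_I\le C\kappa_M .$$

Here $c_0>0$ is absolute and $C=C(\Omega,m)$.

To see the connection with splines, suppose that $\mu$ is *unisolvent*, meaning that $\|p\|_\mu>0$ for all nonzero $p\in\Pi_m$. For $\lambda>0$ define $R_\lambda$ on $W_2^m(\Omega)$ by

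$$\lambda(R_\lambda u,v)_m+\int(R_\lambda u)v\,d\mu=\int uv\,d(\mu-\nu)\quad\text{for all }v. \tag{1.4}$$

If $\mu=NF$ and $\nu=NF_n$, then $R_{N\lambda}$ is the variational form of Cox's $R_{n\lambda}$. The number $I_k(\kappa)$ counts the eigenvalues of $R_{4^k\kappa}$ below $-2^{-k}$. The positive eigenvalues determine $\delta(\nu,\mu)$ in a similar way.

A more explicit formula, Theorem 6.1, holds under the following condition. It is not needed for the main result.

**Assumption 3.** $F$ is a probability distribution on $\Omega$ whose density satisfies $0<f_1\le f\le f_2<\infty$.

**Corollary 1.3.** *Let Assumptions 1 through 3 hold, with $m\ge d$ and $\sigma=1$. Then every set of $n$ knots satisfies*

$$\Delta(nF_n,nF)\le C\,d_n\,n^{3d/(4m+2d)} .$$

*Conversely, for all large $n$ and every $D\ge C'n^{-1/2}$, there are $n$ knots with $d_n\le D$ and*

$$\Delta(nF_n,nF)\ge c\min\{1,\ D\,n^{3d/(4m+2d)}\}.$$

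*The constants depend only on $\Omega,m,f_1,f_2$.*

**Remarks 1.4.** (i) At the optimal $\lambda=n^{-2m/(2m+d)}$, the resulting condition for asymptotic equivalence is $d_n\lambda^{-3d/4m}\to0$. Cox assumes $d_n\lambda^{-5d/4m}\to0$ and $m>3d/2$. For Gaussian errors and $g\in\Theta$, his hypothesis therefore justifies the continuous model for every procedure and every bounded loss.

(ii) For an unrestricted finite dimensional parameter, Gaussian linear models were compared by Hansen and Torgersen [12], and their deficiencies were studied by Swensen [21]. That theory uses translation invariance, which is lost on a ball.

(iii) Asymptotic equivalence of regression and white noise is due to Brown and Low [3], with extensions in [2], [6] and [19]. The closest work is that of Reiß [18]. He treats grids and uniform random knots for periodic Sobolev classes in every dimension, and his Theorem 3.1 bounds the distance by a bias term plus a Hilbert–Schmidt norm. Our randomization produces errors of the same two kinds. Kroll [15] treats spherical designs and uniform random knots on spheres.

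These are upper bounds for particular kinds of designs, complemented by nonequivalence results at low smoothness [4], [15]. For density estimation, Ray and Schmidt-Hieber [17] give nearly matching upper and lower bounds. We know of no published formula that gives the deficiency up to constants for arbitrary designs on Sobolev balls, or for general Gaussian linear models on ellipsoids.

(iv) The proofs use both the normality of the errors and the quadratic nature of the constraint. No formula is claimed for Hölder balls, and the constants are not sharp. #

The proof has three parts. In Section 2, a large eigenvalue count is turned into a decision problem that separates the designs. In Section 3, a small count is turned into a linear randomization. The exceptional directions are removed one level at a time, and an exact factorization lemma then handles all levels together, so that no factor is lost for the number of levels. In Section 4, eigenvalues are counted by disjointly supported functions. The measure involved there is signed, and its cancellations must be preserved.

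We write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ if also $y\lesssim x$. The constants are absolute in Sections 2 and 3. Later they may depend on $\Omega$ and $m$, and in Section 6 also on $f_1,f_2$.

## 2. Decision Problems.

In this section and the next, $\mathcal V$ is a real vector space, and $a,b,r$ are linear maps of $\mathcal V$ into separable real Hilbert spaces $H_a,H_b,H_r$. Put

$$A(u)=\|au\|^2,\qquad B(u)=\|bu\|^2,\qquad J(u)=\|ru\|^2 .$$

In experiment $A$ one observes $au$ in standard Gaussian white noise on $H_a$. Experiment $B$ is defined likewise. By sufficiency, these experiments depend only on the quadratic forms. Let $\delta(A,B)$ be the deficiency over $\{u:J(u)\le1\}$. Define $I_k(\kappa)$ and $\kappa_I$ as before, with (1.2) replaced by

$$B(u)>(1+2^{-k})A(u)+2^k\kappa J(u). \tag{2.1}$$

Infinite values are allowed. Each $I_k$ is nonincreasing, so the inequality in (1.3) holds for all $\kappa>\kappa_I$.

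The first lemma uses Assouad's hypercube of hypotheses. A related multiple testing problem is used to bound deficiencies in [17]. The final estimate for Bernoulli products is known [14], and we include a proof.

**Lemma 2.1.** *Let finitely many vectors $u_i$ be mutually orthogonal for each of $A,B,J$, with $\sum J(u_i)\le1$. Put $\alpha_i=A(u_i)^{1/2}$ and $\beta_i=B(u_i)^{1/2}$. If $\alpha_i\le\min(1,\beta_i)$ for all $i$, then*

$$\delta(A,B)^2\gtrsim\min\Big\{1,\sum(\beta_i-\alpha_i)^2\Big\}.$$

**Proof.** Let $u=\sum\theta_iu_i$ with independent uniform signs $\theta_i$, so that $J(u)\le1$. The two experiments reduce to observing $Y_i=\alpha_i\theta_i+\xi_i$ and $Y_i=\beta_i\theta_i+\xi_i$, with independent standard normal $\xi_i$. Adding noise lowers the $\beta_i$, so we may assume $0<\sum(\beta_i-\alpha_i)^2\le1$.

Let $\Phi$ be the normal distribution function, and put $p_i=\Phi(\alpha_i)$ and $q_i=\Phi(\beta_i)$. Then

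$$w^2:=\sum(q_i-p_i)^2\asymp\sum(\beta_i-\alpha_i)^2 .$$

Let $P,Q$ be the products of the Bernoulli laws with these parameters. The ratio $L=dQ/dP$ is nondecreasing in each coordinate.

The statistician guesses all the signs. Let $s_i$ be the indicator that the $i$th guess is right, and declare a win if $L(s)>1$. In experiment $B$, guessing $\operatorname{sign}Y_i$ wins with probability $Q(L>1)$.

In experiment $A$, condition on the data and on the guesses of an arbitrary rule. The $s_i$ are then independent, and each success probability is largest for the guess $\operatorname{sign}Y_i$. Since $L$ is monotone, no rule wins with probability greater than $P(L>1)$. Thus

$$\delta(A,B)\ge Q(L>1)-P(L>1)=\tfrac12\|L-1\|_{L_1(P)} .$$

Put $S=w^{-1}\sum(q_i-p_i)(s_i-p_i)$. Under $P$ we have $\|S\|_4\lesssim1$ and

$$\|L-1\|_2^2=\prod\Big(1+\frac{(q_i-p_i)^2}{p_i(1-p_i)}\Big)-1\lesssim w^2 .$$

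Hölder's inequality gives

$$w=E_P[(L-1)S]\le\|L-1\|_1^{1/2}\|L-1\|_2^{1/2}\|S\|_4 .$$

Hence $\|L-1\|_1\gtrsim w$. #

**Proposition 2.2.** $\delta(A,B)^2\gtrsim\min(1,\kappa_I)$.

**Proof.** Let $0<\kappa<\min(1,\kappa_I)$. Choose finitely many subspaces $U_k$, of finite dimensions $n_k$, such that (2.1) holds on $U_k\setminus\{0\}$ and $\sum4^{-k}n_k>\kappa$. Put $n_k=0$ for the other $k$.

For $i=1,2,\dots$ let $k(i)$ be the least $k$ with $n_k>3(i-1)$, stopping when there is none. Orthogonality to $u_1,\dots,u_{i-1}$ in three forms imposes at most $3(i-1)$ linear conditions. So we can successively choose nonzero $u_i\in U_{k(i)}$ that are mutually orthogonal for $A$, $B$ and $J$. At least $n_k/3$ indices have $k(i)\le k$, and therefore

$$\sum_i4^{-k(i)}=\frac34\sum_{k\ge0}4^{-k}\,\#\{i:k(i)\le k\}>\frac\kappa4 .$$

Choose $0<w_i\le2^{-k(i)}$ with $\sum w_i^2=\kappa/4$. Scale $u_i$ so that

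$$\max\{A(u_i),\ \kappa J(u_i)/w_i^2\}=1 .$$

If $A(u_i)=J(u_i)=0$, then $B(u_i)>0$, and we scale so that $B(u_i)=1$ instead. Now $\sum J(u_i)\le1/4$ and $\alpha_i\le1$.

We claim that $\beta_i-\alpha_i\ge w_i/3$. This is clear in the exceptional case. If $\alpha_i=1$, then (2.1) gives $\beta_i^2>1+w_i\ge(1+w_i/3)^2$. If $\kappa J(u_i)=w_i^2$, then (2.1) with $k=k(i)$ gives

$$\beta_i^2-\alpha_i^2>2^{-k}\alpha_i^2+2^kw_i^2\ge\max(2\alpha_iw_i,\ w_i^2),$$

so that $\beta_i\ge\alpha_i+w_i/2$. Thus $\sum(\beta_i-\alpha_i)^2\ge\kappa/36$, and Lemma 2.1 applies. #

## 3. The Linear Randomization.

The result of this section, Proposition 3.3, rests on two lemmas. The first is a two-term version of the factorization lemma of Douglas [8]. Its proof was suggested by the variational formula for fidelity in [10], and it may well be known. It is essential here that the bound on $C_1$ is exactly one.

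**Lemma 3.1.** *If $\|bu\|\le\|au\|+\|ru\|$ for all $u\in\mathcal V$, then $b=C_1a+C_2r$ for some linear contractions $C_1,C_2$.*

**Proof.** First let $\mathcal V$ be finite dimensional, and replace the Hilbert spaces by the ranges of the three maps. The set of all maps $C_1a+C_2r$ is compact and convex. If $b$ is outside it, separation yields a linear map $Z:H_b\to\mathcal V$ with

$$\operatorname{tr}(bZ)>\operatorname{tr}|aZ|+\operatorname{tr}|rZ|, \tag{3.1}$$

where $|T|=(T^*T)^{1/2}$.

For $\eta>0$, put $P=|aZ|+\eta I$ and $Q=|rZ|+\eta I$. Then $\|bZx\|\le\|Px\|+\|Qx\|$ for all $x$. Two positive definite matrices can be diagonalized by one congruence. Thus, for some basis $(y_i)$ and some positive $p_i,q_i$,

$$P=\sum p_i\,y_iy_i^T,\qquad Q=\sum q_i\,y_iy_i^T .$$

The dual basis $(x_i)$ satisfies $Px_i=p_iy_i$ and $Qx_i=q_iy_i$. Hence

$$\operatorname{tr}(bZ)=\sum\langle bZx_i,y_i\rangle\le\sum(p_i+q_i)\|y_i\|^2=\operatorname{tr}P+\operatorname{tr}Q .$$

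Letting $\eta\to0$ contradicts (3.1).

In general, the pairs of contractions that work on a given finite dimensional subspace form a nonempty set, compact in the weak operator topology. These sets have the finite intersection property, so some pair works on all of $\mathcal V$. #

**Lemma 3.2.** *Suppose that $0<\kappa<1$ and $\sum4^{-k}I_k(\kappa)\le\kappa$. Then there is an operator $T\ge0$ on $H_a$, with Hilbert–Schmidt norm satisfying $\|T\|_{HS}^2\le3\kappa$, such that*

$$\|bu\|\le\|(I+T)^{1/2}au\|+2\sqrt\kappa\,\|ru\|\quad\text{for all }u\in\mathcal V. \tag{3.2}$$

**Proof.** Write $I_k=I_k(\kappa)$. These numbers are finite, and $I_0=0$.

*Step 1.* We construct orthogonal projections $P_1,P_2,\dots$ on $H_a$, with $\operatorname{rank}P_k\le I_k$, such that for all $k\ge0$ and all $u$,

$$X_k(u):=B(u)-A(u)-\sum_{j=1}^k2^{-j}\|P_jau\|^2\le2^{-k}A(u)+2^{k+1}\kappa J(u). \tag{3.3}$$

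For $k=0$ this follows from $I_0=0$. Assume it for $k-1$, and put

$$su=(2^{-k/2}au,\ 2^{k/2}\sqrt\kappa\,ru)\in H_a\oplus H_r .$$

Then $-2A(u)\le X_{k-1}(u)\le2\|su\|^2$. So $X_{k-1}(u)=\langle Gsu,su\rangle$ for a bounded self-adjoint operator $G\le2I$ on the closure of $s\mathcal V$.

Let $\Gamma$ be the spectral projection of $G$ for $(1,2]$. Its rank is at most $I_k$. Otherwise, by density, there would be a subspace of $\mathcal V$ of dimension $I_k+1$ whose nonzero elements satisfy $B(u)-A(u)\ge X_{k-1}(u)>\|su\|^2$, which is (2.1).

Let $P_k$ project onto the space of first components of vectors in the range of $\Gamma$. That range lies in $(\operatorname{range}P_k)\oplus H_r$, and $G\le I+\Gamma$. Therefore

$$X_{k-1}(u)\le\|su\|^2+\|\Gamma su\|^2\le\|su\|^2+2^{-k}\|P_kau\|^2+2^k\kappa J(u).$$

This is (3.3).

*Step 2.* Put $T=\sum_{j\ge1}2^{-j}P_j$. Since $\operatorname{tr}(P_iP_j)\le I_{\min(i,j)}$,

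$$\|T\|_{HS}^2\le\sum_i4^{-i}I_i\Big(1+2\sum_{l\ge1}2^{-l}\Big)\le3\kappa .$$

Fix $u$, and let $x=\|(I+T)^{1/2}au\|\ge\|au\|$ and $y=\sqrt\kappa\|ru\|$. By (3.3),

$$B(u)\le x^2+\inf_{k\ge0}\big(2^{-k}x^2+2^{k+1}y^2\big).$$

If $y=0$, the infimum is zero. If $x\le2y$, take $k=0$. Otherwise take $k$ with $2^ky<x\le2^{k+1}y$. In each case the infimum is at most $4xy+2y^2$, so $B(u)\le(x+2y)^2$. #

A *linear randomization* applies a bounded linear operator to the observation and adds independent centered Gaussian noise.

**Proposition 3.3.** *If $\kappa_I<\kappa<1$, there is a linear randomization of experiment $A$ whose Kullback–Leibler divergence from experiment $B$ is at most $11\kappa/4$ whenever $J(u)\le1$. In particular, $\delta(A,B)\le1.2\sqrt\kappa$.*

**Proof.** By Lemmas 3.2 and 3.1, there are contractions $C_1,C_2$ with

$$b=La+2\sqrt\kappa\,C_2r,\qquad L=C_1(I+T)^{1/2}.$$

Apply $L$ to the observation, and add independent noise with covariance $I-C_1C_1^*$. In infinite dimensions these operations are defined coordinatewise by almost surely convergent series.

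The result is Gaussian, with mean $Lau$ and covariance $I+C_1TC_1^*$. Since $t-\log(1+t)\le t^2/2$ for $t\ge0$, its divergence from the law with mean $bu$ and covariance $I$ is at most

$$\tfrac12\|Lau-bu\|^2+\tfrac14\|C_1TC_1^*\|_{HS}^2\le2\kappa+\tfrac34\kappa .$$

This bound holds for each finite set of coordinates, and hence in the limit. Pinsker's inequality gives $\delta(A,B)\le(11\kappa/8)^{1/2}$. #

## 4. The Eigenvalue Count.

We now impose Assumption 1. The result of this section is Theorem 4.2.

Let $Q_0=[0,1]^d$. A *cube* is a closed dyadic subcube $Q$ of $Q_0$, and $\ell_Q$ is its side. Let $tQ$ denote the open concentric cube of side $t\ell_Q$, and put $Q^*=\frac98Q$. Distances are in the maximum norm. For functions defined on $\mathbb R^d$, the seminorm $|\cdot|_m$ is taken over $\mathbb R^d$.

By Stein's theorem [20, Chapter VI], there is one linear extension operator that is bounded from $W_2^j(\Omega)$ to $W_2^j(\mathbb R^d)$ for all $0\le j\le m$. Multiplying by a fixed cutoff, we obtain such an operator $E$ whose values have compact support in the interior of $Q_0$. We shall use Poincaré's inequality in two forms:

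$$\|u\|_{W_2^m(\Omega)}\lesssim|u|_m\quad\text{if }u\perp\Pi_m\text{ in }L_2(\Omega), \tag{4.1}$$

$$\ell_Q^{-2m}\int_{Q^*}v^2\lesssim\sum_{|\alpha|=m}\int_{Q^*}(D^\alpha v)^2\quad\text{if }v\perp\Pi_m\text{ in }L_2(Q^*). \tag{4.2}$$

A finite partition $\mathcal W$ of $Q_0$ into cubes is *graded* if the sides of touching cubes differ by a factor of at most two. Each cube then touches boundedly many others. Cubes that do not touch are separated by at least half the larger side, so $Q^*$ meets $Q'^*$ only if $Q$ touches $Q'$. For $\mathcal C\subset\mathcal W$, put $U(\mathcal C)=\bigcup_{Q\in\mathcal C}Q^*$.

**Lemma 4.1.** *Let a graded partition $\mathcal W$ be divided into groups $\mathcal C_i$. Let $\mathcal D\subset\mathcal W$ contain at least one of any two touching cubes from different groups. Then there are smooth functions $\chi_i$ on $Q_0$, supported in $U(\mathcal C_i)$, with $\sum\chi_i^2=1$ and*

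$$\sum_i|\chi_iv|_m^2\lesssim|v|_m^2+\sum_{Q\in\mathcal D}\ell_Q^{-2m}\int_{Q^*}v^2$$

*for every $v\in W_2^m(\mathbb R^d)$ with compact support in the interior of $Q_0$.*

**Proof.** Take nonnegative $\phi_Q\in C_c^\infty(Q^*)$, equal to one on $Q$, with $|D^\gamma\phi_Q|\lesssim\ell_Q^{-|\gamma|}$ for $|\gamma|\le m$. Put

$$\phi_i=\sum_{Q\in\mathcal C_i}\phi_Q,\qquad \chi_i=\phi_i\Big(\sum_j\phi_j^2\Big)^{-1/2}.$$

Near a point outside the supports of the $\phi_Q$ with $Q\in\mathcal D$, only one group contributes. So the $\chi_i$ are locally constant there.

On $Q^*\cap Q_0$, boundedly many $\chi_i$ are nonzero, and $|D^\gamma\chi_i|\lesssim\ell_Q^{-|\gamma|}$. For $Q\in\mathcal D$, apply Leibniz's rule and the interpolation inequality for intermediate derivatives on $Q^*$. Summing proves the estimate, since the $Q^*$ have bounded overlap. #

The next theorem belongs to the tradition of counting eigenvalues by cubes [1], [9] or by annuli [11]. The polynomial side conditions come from Birman and Solomjak [1], and the quadratic partition of unity is the usual localization device for Schrödinger operators. Step 2 is a form of the sparsity principle behind well-separated pair decompositions [5].

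**Theorem 4.2.** *Let $\omega$ be a finite signed measure on $\bar\Omega$. Suppose that at most $M$ functions $u\in W_2^m(\Omega)$ with pairwise disjoint supports can satisfy $\int u^2d\omega>|u|_m^2$. Then*

$$\int u^2\,d\omega\le C|u|_m^2$$

*on a subspace of codimension at most $CM$, where $C=C(\Omega,m)\ge1$.*

**Proof.** The case $M=0$ is trivial, so let $M\ge1$. Call an open set $U\subset\mathbb R^d$ *bad* if some $v\in W_2^m(\mathbb R^d)$ with compact support in $U$ has $\int v^2d\omega>|v|_m^2$. Otherwise call it *good*. Restriction to $\Omega$ shows that at most $M$ bad sets can be pairwise disjoint.

If $v$ is supported in $3Q$, then $\sup v^2\lesssim\ell_Q^{2m-d}|v|_m^2$. Hence there is a dyadic number $\ell_0\le1/2$ such that $3Q$ is good whenever $\ell_Q\le\ell_0$.

*Step 1. A partition into good cubes.* Go through the cubes with $3Q$ bad, in order of increasing size. Keep a cube if its triple is disjoint from the triples of those already kept. Let $X$ consist of the centers of the kept cubes and the center of $Q_0$. Then $\#X\le2M$, and $7Q$ meets $X$ whenever $3Q$ is bad.

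Starting from $Q_0$, bisect each cube for which $\ell_Q>\ell_0$ and $7Q\cap X\ne\emptyset$. Let $\mathcal W$ be the resulting partition. For $Q\in\mathcal W$, the set $3Q$ is good. Also $15Q$ meets $X$, because the parent of $Q$ was bisected.

The partition is graded. Indeed, suppose that $Q'$ touches $Q$ and $\ell_{Q'}\le\ell_Q/4$. Then $7Q$ contains the sevenfold dilate of the parent of $Q'$, so $Q$ would have been bisected.

The size of $\mathcal W$ is not controlled by $M$. We shall show that side conditions are needed on only $O(M)$ of its cubes.

*Step 2. Special cubes.* Put $X(Q)=X\cap40Q$. Call $Q\in\mathcal W$ *special* if $\operatorname{diam}X(Q)\ge\ell_Q$.

Choose increasing sets $X_j$, $j\in\mathbb Z$, each a maximal $2^{-j}$-separated subset of $X$. If $Q$ is special and $\ell_Q=2^{-j}$, then $41Q$ contains two distinct points of $X_{j+1}$. They cannot both belong to $X_{j-6}$. So $41Q$ contains a point of $X_{j+1}\setminus X_{j-6}$. Each point of $X$ plays this role for at most seven values of $j$, and for boundedly many cubes at each value. Thus there are $O(M)$ special cubes.

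If $Q$ is not special, then $X(Q)\subset17Q$. Moreover $17Q\subset40Q'$ for any $Q'\in\mathcal W$ touching $Q$. Hence touching nonspecial cubes have the same nonempty set $X(Q)$. It follows that a connected family of nonspecial cubes contains at most $41^d$ cubes of any one size. Here and below, connectedness refers to the relation of touching.

*Step 3. Deletion.* Begin by deleting the special cubes. Then perform the following stage for $\ell=\ell_0,2\ell_0,\dots,1/2$ in turn. Form the connected components of the undeleted cubes of side at most $\ell$. For each component $\mathcal C$ with $U(\mathcal C)$ bad, delete its cubes of side $\ell$, and also all cubes of side $2\ell$ that touch them. By Step 2, each such event deletes $O(1)$ cubes.

After stage $\ell$, every component of the undeleted cubes of side at most $\ell$ has a good neighborhood $U$. This follows by induction, since what remains of a bad component consists of components left by the previous stage.

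Furthermore, once $\mathcal C$ has been treated, no undeleted cube outside $\mathcal C$ touches a cube of $\mathcal C$. Such a cube would have side at most $2\ell$. If its side were at most $\ell$, it would belong to $\mathcal C$. If its side were $2\ell$, it would have been deleted.

Consequently, a later component either is a good remnant of $\mathcal C$ or does not touch $\mathcal C$. The bad sets $U(\mathcal C)$ met in the process are therefore pairwise disjoint, and there are at most $M$ events. So the final set $\mathcal D$ of deleted cubes has $O(M)$ elements, and $U(\mathcal C)$ is good for every component $\mathcal C$ of $\mathcal W\setminus\mathcal D$.

*Step 4. Conclusion.* Apply Lemma 4.1, taking as groups these components and the individual cubes of $\mathcal D$. All the sets $U(\mathcal C_i)$ are good. Require that $u\perp\Pi_m$ on $\Omega$, and that $Eu\perp\Pi_m$ on $Q^*$ for every $Q\in\mathcal D$. These are $O(M)$ linear conditions. By (4.2) and (4.1),

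$$\int u^2d\omega=\sum_i\int(\chi_iEu)^2d\omega\le\sum_i|\chi_iEu|_m^2\lesssim|Eu|_m^2\lesssim|u|_m^2 .\qquad\#$$

## 5. Main Theorem.

**Theorem 5.1.** (i) *There is an absolute constant $c_0>0$ such that any forms $A,B,J$ as in Section 2 satisfy*

$$c_0\min(1,\kappa_I)^{1/2}\le\delta(A,B)\le1.2\,\min(1,\kappa_I)^{1/2}.$$

*The upper bound remains true if only linear randomizations are allowed.*

(ii) *Under Assumption 1, these inequalities hold for $\delta(\mu,\nu)$, for any two designs. Moreover $\kappa_M\le\kappa_I\le C\kappa_M$, so that*

$$\delta(\mu,\nu)^2\asymp\min(1,\kappa_M),$$

*with constants depending only on $\Omega$ and $m$.*

(iii) *If also $\mu$ is unisolvent, then $I_k(\kappa)$ is the number of eigenvalues of $R_{4^k\kappa}$ below $-2^{-k}$, counted with multiplicity. The corresponding index for $\delta(\nu,\mu)$ is the number of eigenvalues of the same operator above $(2^k+1)^{-1}$.*

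**Proof.** (i) Combine Propositions 2.2 and 3.3. If $\kappa_I\ge1$, the upper bound is trivial.

(ii) Apply (i) with $A=\|\cdot\|_\mu^2$, $B=\|\cdot\|_\nu^2$ and $J=|\cdot|_m^2$. Functions with disjoint supports are orthogonal for all three forms. Hence $M_k\le I_k$ and $\kappa_M\le\kappa_I$.

Next apply Theorem 4.2 to

$$\omega=(2^k\kappa)^{-1}\big(\nu-(1+2^{-k})\mu\big).$$

It gives $I_k(C\kappa)\le CM_k(\kappa)$. For $\kappa>\kappa_M$ we obtain $\sum4^{-k}I_k(C\kappa)\le C\kappa$. Thus $\kappa_I\le C\kappa_M$.

(iii) The form $S_\lambda(u)=\|u\|_\mu^2+\lambda|u|_m^2$ defines an equivalent Hilbert norm on $W_2^m(\Omega)$. In this norm $R_\lambda$ is self-adjoint, with quadratic form $\|u\|_\mu^2-\|u\|_\nu^2$. It is compact because $W_2^m(\Omega)$ embeds compactly in $C(\bar\Omega)$.

Take $\lambda=4^k\kappa$. Inequality (1.2), and the same inequality with $\mu$ and $\nu$ exchanged, may be written as

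$$\|u\|_\mu^2-\|u\|_\nu^2<-2^{-k}S_\lambda(u),\qquad \|u\|_\mu^2-\|u\|_\nu^2>(2^k+1)^{-1}S_\lambda(u).$$

The minimax principle completes the proof. #

**Corollary 5.2.** *In the setting of Section 2, the following hold with an absolute constant $C$.*

(i) *Enlarging the parameter set to $\{J\le\rho^2\}$, where $\rho\ge1$, multiplies the deficiency by at most $C\rho$.*

(ii) *For finitely many independent pairs of experiments with a common parameter,*

$$\delta\Big(\sum A_i,\sum B_i\Big)^2\le C\sum\delta(A_i,B_i)^2 .$$

**Proof.** (i) The indices for $J/\rho^2$ at $\rho^2\kappa$ equal those for $J$ at $\kappa$. So $\kappa_I$ grows by a factor of at most $\rho^2$.

(ii) We may assume that every $\delta(A_i,B_i)<c_0$. The $i$th pair then has $\kappa_I\le c_0^{-2}\delta(A_i,B_i)^2<1$. Use Proposition 3.3 independently on each factor, add the divergences, and apply Pinsker's inequality. #

**Remarks 5.3.** (i) The penalty may be taken over a larger domain, as for thin plate splines. Suppose that $g$ is locally in $W_2^m$ on $\Omega'\supset\Omega$, with seminorm over $\Omega'$ at most one. The restrictions of such functions form a set between $c\Theta$ and $\Theta$. To see this, extend $u$ as $p+E(u-p)$, where $p$ is its $L_2(\Omega)$ projection on $\Pi_m$. By Corollary 5.2(i), the deficiency changes by a factor depending only on $\Omega$ and $m$.

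(ii) The formula is computable. Suppose that both designs are carried by a set of $n$ points. Let $S$ be the matrix of the quadratic form giving the least value of $|u|_m^2$ among interpolants of given data. Then $I_k(\kappa)$ is the number of positive eigenvalues of

$$\operatorname{diag}(\nu)-(1+2^{-k})\operatorname{diag}(\mu)-2^k\kappa S .$$

The terms of (1.3) with $4^k>n/\kappa$ total at most $4\kappa/3$. Omitting them changes $\kappa_I$ by at most a factor $7/3$. #

## 6. Comparison with a Continuous Design.

When one design has a density, the counts reduce to a single sum over cubes. For an ordered pair of designs $(\mu_1,\mu_2)$ and a cube $Q$, define the local quadrature error

$$e_Q=\sup\{\|v\|_{\mu_2}-\|v\|_{\mu_1}:\ v\in W_2^m(\mathbb R^d),\ \operatorname{supp}v\subset3Q,\ |v|_m\le1\}.$$

**Theorem 6.1.** *Let Assumptions 1 and 3 hold, and let $N\ge1$. Suppose that one of $\mu_1,\mu_2$ is $\mu=NF$, the other being arbitrary. Put*

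$$e^*=\inf\Big\{e>0:\ \sum_{Q:\,e_Q>e}\ell_Q^{-2m}\le N\Big\}.$$

*Then $\delta(\mu_1,\mu_2)\asymp\min(1,e^*)$, with constants depending only on $\Omega,m,f_1,f_2$.*

**Proof.** *Lower bound.* Let $0<e<e^*$. Take finitely many cubes with $e_Q>e$ and $\sum\ell_Q^{-2m}>N$. Select cubes with disjoint triples from these, smallest first. A selected cube $Q$ excludes boundedly many cubes of each equal or larger size, whose total weight is $O(\ell_Q^{-2m})$. So the selected cubes satisfy $\sum\ell_Q^{-2m}\gtrsim N$.

For each selected cube, choose $v_Q$ as in the definition of $e_Q$, with $\|v_Q\|_{\mu_2}-\|v_Q\|_{\mu_1}>e$. Whichever of the two designs is $\mu$,

$$\|v_Q\|_{\mu_1}\le\|v_Q\|_\mu\lesssim\sqrt N\,\ell_Q^m .$$

We can therefore choose $\tau_Q\ge0$ with $\tau_Q\|v_Q\|_{\mu_1}\le1$ and $1\lesssim\sum\tau_Q^2\le1$. Lemma 2.1, applied to the $\tau_Qv_Q$, gives $\delta(\mu_1,\mu_2)\gtrsim\min(1,e)$.

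*Upper bound.* Let $e>e^*$, and call $Q$ *heavy* if $e_Q>e$. There are finitely many heavy cubes. Let $H(h)$ count those of side at most $h$.

Fix a dyadic $h\le1$. Starting from $Q_0$, bisect every cube that is heavy or has side greater than $h$. The resulting partition $\mathcal W$ is graded. Indeed, if $Q'$ touches $Q$ and $\ell_{Q'}\le\ell_Q/4$, then the parent of $Q'$ is heavy and its triple lies in $3Q$, which would make $Q$ heavy. At most $2^dH(h)$ cubes of $\mathcal W$ have side less than $h$. Require that $Eu\perp\Pi_m$ on $Q^*$ for each of these.

Use Lemma 4.1 with each cube as its own group and $\mathcal D=\mathcal W$. For $0<\theta\le1/4$, each $v=\chi_iEu$ satisfies

$$\|v\|_{\mu_2}^2\le(\|v\|_{\mu_1}+e|v|_m)^2\le(1+\theta)\|v\|_{\mu_1}^2+2\theta^{-1}e^2|v|_m^2 .$$

Sum over $i$, and use (4.2), the bounds for $E$, and Assumption 3. This yields

$$\|u\|_{\mu_2}^2\le(1+\theta)\|u\|_{\mu_1}^2+K\theta^{-1}e^2\big(|u|_m^2+h^{-2m}N^{-1}\|u\|_\mu^2\big) \tag{6.1}$$

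for a constant $K$. If $h=1$ and also $u\perp\Pi_m$ on $\Omega$, then by (4.1) the last term may be omitted, after enlarging $K$.

Given $k$, take $\theta=2^{-k-2}$. Let $h_k$ be the least integer power of two with

$$h_k^{2m}\ge Ke^2/(N\theta^2).$$

Use (6.1) with $h=\min(h_k,1)$, adding the condition $u\perp\Pi_m$ when $h_k>1$. The term containing $\|u\|_\mu^2$ is then absent or at most $\theta\|u\|_\mu^2$. Since $\mu$ is $\mu_1$ or $\mu_2$, rearrangement gives

$$\|u\|_{\mu_2}^2\le(1+2^{-k})\|u\|_{\mu_1}^2+2^k(8Ke^2)|u|_m^2 .$$

Counting the side conditions, we find that

$$I_k(8Ke^2)\lesssim H(h_k)+\mathbf 1\{h_k>1\}.$$

By the minimality of $h_k$, we have $\sum_{k:\,h_k\ge\ell}4^{-k}\lesssim e^2N^{-1}\ell^{-2m}$. Therefore

$$\sum_k4^{-k}I_k(8Ke^2)\lesssim\frac{e^2}{N}\Big(1+\sum_{Q\text{ heavy}}\ell_Q^{-2m}\Big)\lesssim e^2 .$$

Thus $\kappa_I\lesssim e^2$, and Theorem 5.1 applies. #

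**Proof of Corollary 1.3.** Put $\mu=nF$, $\nu=nF_n$, $h=n^{-1/(2m+d)}$ and $\partial=\partial_1\cdots\partial_d$.

Let $v$ be supported in $3Q$ with $|v|_m\le1$, and let $w=E(v|_\Omega)$. Integration by parts, as in Lemma 4.2 of [7], gives

$$\Big|\int v^2\,d(F_n-F)\Big|\le d_n\|\partial(w^2)\|_{L_1}\lesssim d_n\|w\|_{L_2}\|w\|_{W_2^d}\lesssim d_n\|v\|_F\,\ell_Q^{m-d}.$$

The middle step uses Leibniz's rule and interpolation. The last uses the bounds for $E$ and Poincaré's inequality in $3Q$.

It follows that $e_Q\lesssim\sqrt n\,d_n\ell_Q^{m-d}$, for either order of the designs. The cubes of side greater than $2h$ satisfy $\sum\ell_Q^{-2m}\le n$. Since $m\ge d$,

$$e^*\lesssim\sqrt n\,d_nh^{m-d}=d_nh^{-3d/2}.$$

This proves the upper bound.

For the converse, note that $n^{-1/2}\le h^{3d/2}$. So we may assume $D\le C'h^{3d/2}$. Fix a nonzero $\phi\in C_c^\infty((0,1)^d)$, and put $\psi=(-1)^d\partial(\phi^2)$. Then $\int\phi^2\,\partial\psi=\int\psi^2>0$. Place $\asymp h^{-d}$ disjoint boxes $x_i+(0,h)^d$ in $\Omega$, and set

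$$\tilde f=f+\eta\sum_i(\partial\psi)\Big(\frac{\cdot-x_i}{h}\Big),\qquad \eta=\frac{D}{2h^d\sup|\psi|}.$$

Since $\eta\lesssim h^{d/2}$, this is a bounded probability density for large $n$. Its distribution function $\tilde F$ is within $D/2$ of $F$.

Draw the knots independently from $\tilde f$. By Kiefer's bound [13], there is $C'=C'(d)$ such that $\sup|F_n-\tilde F|\le C'n^{-1/2}/2$ with probability at least $3/4$. On this event $d_n\le D$.

Let $\phi_i=\phi((\cdot-x_i)/h)$. The variable $\int\phi_i^2\,d(F_n-F)$ has positive mean of order $\eta h^d\asymp D$, and variance $O(h^d/n)=o(D^2)$. By the inequalities of Chebyshev and Markov, with probability tending to one at least half of these variables exceed half their means.

Fix knots for which both events occur. For the indices just described,

$$\|\phi_i\|_\nu^2\ge(1+c\eta)\|\phi_i\|_\mu^2 .$$

Put $u_i=c'h^m\phi_i$, with $c'$ a small constant. Then $\sum|u_i|_m^2\le1$ and $1\lesssim\|u_i\|_\mu\le1$. Lemma 2.1 gives

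$$\delta(\mu,\nu)\gtrsim\min(1,\eta h^{-d/2})\asymp\min(1,Dh^{-3d/2}).\qquad\#$$

**Remark 6.2.** Cubes meeting the boundary cannot be ignored in Theorem 6.1. For the knots $k/n$ in $[0,1]$, uniform $F$ and $\sigma=1$, Lemma 2.1 with the single function $u(t)=n^{-1/2}t$ already gives $\Delta\gtrsim1/n$. Thus the periodic rate $n^{1/2-m}$ does not carry over to nonperiodic classes when $m\ge2$, although Theorem 3.2 of the arXiv version of [18] states that it does. #
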